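\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{Limits of Acceleration in Decentralized Optimization\\ over Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a static network with condition number $\chi$, accelerated gossip makes the
communication cost of decentralized optimization proportional to $\sqrt\chi$.
If an adversary changes the graph, the cost is proportional to $\chi$. It has
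been open whether acceleration survives when the changes are random.

We show that it does not, even if the graphs are drawn independently from a
known distribution and each has condition number at most $\chi$. Optimization
with objective condition number $\kappa$ can require
$\Omega(\frac{\chi}{\log\chi}\sqrt\kappa\log\frac1\eps)$ expected rounds, within
a factor $\log\chi$ of the adversarial complexity. We also show that randomness
does help on networks of polynomial size. For at most $\chi^c$ nodes, with $c$ a
positive integer, the optimal exponent of $\chi$ lies between $1-2^{-c}$ and
$1-2^{-c}/(64c)$.
\end{abstract}

\section{Introduction}

\textbf{Decentralized optimization.}
In decentralized learning, a group of nodes minimizes the average of their
private losses by exchanging messages along the edges of a graph. The number of
communication rounds depends on the condition number $\kappa$ of the losses and
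on the condition number $\chi$ of the graph Laplacian. Since $\chi$ is often
polynomial in the number of nodes, its exponent largely determines how well a
method scales.

\vspace{1mm}\noindent\textbf{Random networks.}
Links fail, devices move, and protocols sample their peers. Such changes are
usually modeled as random. The simplest model, and the one that looks most
favorable to an algorithm, draws the graph of each round independently from one
distribution. This is the model studied here.

\vspace{1mm}\noindent\textbf{Prior results on acceleration.}
The optimal number of rounds is $\Theta(\sqrt{\chi\kappa}\log\frac1\eps)$ on
static networks \cite{scaman} and $\Theta(\chi\sqrt\kappa\log\frac1\eps)$ on
adversarially changing ones \cite{kovalev,lilin}. Metelev et al.\
\cite{metelev23,metelev24} showed that the adversary needs to change only two
edges per round. For Markovian graphs, \cite{metelev24} gives a method that
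accelerates when the Laplacians stay very close to their mean. That paper ends by
asking ``whether it is possible to obtain acceleration on average in the case
when changes of the edges are random.'' For general i.i.d.\ graphs of condition
number at most $\chi$, we know of no earlier bound that improves on either the
static lower bound or the adversarial upper bound.

\vspace{1mm}\noindent\textbf{Challenges.}
The standard hard sequences route all traffic through a hub that rotates among
$\Theta(\chi)$ positions. The hub is a single node in \cite{kovalev} and the
center set of a sun-shaped graph in \cite{huangyuan}. A message crosses the
network as soon as a hub is used twice. If the hub is drawn at random, this
happens after $\Theta(\sqrt\chi)$ rounds, a birthday effect noted for stars in
\cite{baguley}. A longer relay path needs more repetitions, but its idle nodes
must stay connected, and their connections create shortcuts.

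An upper bound faces a different obstacle. The spectral gap of the mean Laplacian
cannot distinguish a weak edge that is always present from a strong edge that is
rarely present, and the latter can force a wait of order $\chi$. The proof must
therefore use both the gap of each graph and the independence between rounds.
Edges within a round may be arbitrarily dependent.

\vspace{1mm}\noindent\textbf{Main results.}
We answer the question of \cite{metelev24} for worst-case i.i.d.\ networks and
show how the answer depends on the network size.
\begin{itemize}
\item We introduce \emph{nested relay networks}, in which idle relays are
connected through smaller copies of the same construction. Each level of nesting
halves the difference between $1$ and the exponent of the crossing time.
\item We prove a lower bound with network factor $\chi^{1-2^{-k}}/\log\chi$ on at
most $\chi^k$ nodes. Thus $\chi^2$ nodes rule out square-root acceleration, and
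$\chi^{O(\log\log\chi)}$ nodes force the factor $\chi/\log\chi$. For averaging on
networks of unrestricted size, plain gossip has the optimal rate.
\item We prove that every i.i.d.\ network with at most $\chi^c$ nodes admits the
factor $\chi^{1-2^{-c}/(64c)}\log^2\chi$. Hence the possible saving in the
exponent is $2^{-c+O(\log c)}$.
\end{itemize}
Table~\ref{tab} compares these bounds with earlier ones.

\begin{table}[t]
\centering
\caption{\small Network factors multiplying $\sqrt\kappa\log\frac1\eps$. The
parameter $\varrho$ bounds the spectral distance of each Laplacian from the mean
Laplacian and can be of order one. The notation $\tilde O$ hides logarithms.}
\label{tab}
\begin{tabular}{clll}
\toprule
\textbf{Bound type}&\textbf{Reference}&\textbf{Networks}&\textbf{Network factor}\\
\midrule
Lower&\cite{scaman}&static, hence i.i.d.&$\Omega(\sqrt\chi)$\\
&\cite{kovalev}&adversarial&$\Omega(\chi)$\\
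&Theorem~\ref{thm:lower}&i.i.d., $n\le\chi^c$&$\Omega(\chi^{1-2^{-c}}/\log\chi)$\\
&Theorem~\ref{thm:lower}&i.i.d., $n\le\chi^{O(\log\log\chi)}$&$\Omega(\chi/\log\chi)$\\
\midrule
Upper&\cite{kovalev,lilin}&arbitrary&$O(\chi)$\\
&\cite{metelev24}&i.i.d.&$\tilde O(\sqrt\chi+\varrho^2\chi^2)$\\
&Theorem~\ref{thm:upper}&i.i.d., $n\le\chi^c$&$O_c(\chi^{1-2^{-c}/(64c)}\log^2\chi)$\\
\bottomrule
\end{tabular}
\end{table}

\vspace{1mm}\noindent\textbf{Other related works.}
Pairwise randomized gossip \cite{boyd} can be accelerated at a rate that involves
effective resistances \cite{even}. Acceleration also holds if the graphs share a
connected subgraph \cite{metelev23}, or if they change slowly or rarely
\cite{wave}. Yarmoshik and Klimenko \cite{yarmoshik} substitute rotating stars
for the edges of an expander to strengthen adversarial lower bounds. Flooding in
Markovian graphs is analyzed in \cite{clementi}. The closest probabilistic works
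are \cite{baguley,bastide}, which allow an arbitrary distribution on connected
graphs and bound exploration times in terms of size and degree.

\section{Problem setup}

A set $V$ of $n$ nodes seeks the minimizer $x^\star$ of
\begin{equation}\label{eq:problem}
f(x)=\frac1n\sum_{i\in V}f_i(x),\qquad x\in\ell_2,
\end{equation}
where only node $i$ has access to $f_i$. We call $x$ an \emph{$\eps$-solution} if
$\|x-x^\star\|^2\le\eps\|x^\star\|^2$.

\paragraph{Assumptions.} We work with the following classes.
\begin{itemize}
\item \textbf{Function class.} Each $f_i$ is $L$-smooth and $\mu$-strongly
convex, and $\kappa=L/\mu$.

\item \textbf{Network class.} A \emph{snapshot} $G$ is an undirected graph on $V$
with weights $w_G(u,v)\ge0$ that are positive exactly on its edges. Its Laplacian
has the quadratic form
$\cE_G(\varphi)=\sum_{\{u,v\}}w_G(u,v)(\varphi(u)-\varphi(v))^2$. We write
$\cP_{n,\chi}$ for the set of distributions $P$ allowed by the next assumption.
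\begin{assumption}[\sc Random network]
The snapshots $G_1,G_2,\dots$ are independent with common law $P$. Almost surely,
each is connected and has all its nonzero Laplacian eigenvalues in $[1/\chi,1]$.
\end{assumption}

\item \textbf{Algorithm class.} We use the first-order model of
\cite{scaman,kovalev,metelev24}. Each node has a memory, initially $\{0\}$. A
local step at node $i$ may add vectors from the span of $x$, $\nabla f_i(x)$ and
$\nabla f_i^*(x)$, where $x$ ranges over its memory and $f_i^*$ is the conjugate
of $f_i$. In round $t$, a node may add vectors from the span of its own memory
and those of its neighbors in $G_t$. Neither message size nor the number of local
steps is limited. The \emph{cost} of an algorithm is the expected number of
rounds until every node outputs an $\eps$-solution from its memory.
\end{itemize}
Our question is the following: \emph{in the worst case over $P\in\cP_{n,\chi}$,
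how does the smallest possible cost of solving \eqref{eq:problem} grow with
$\chi$?}

\vspace{1mm}\noindent\textbf{Notations.}
We write $[m]=\{1,\dots,m\}$. Logarithms are natural unless a base is shown.
Constants in $O_c(\cdot)$ depend only on $c$.

\section{Nested relay networks and expected distance}

We measure delays by a random version of the effective distance of Huang and Yuan
\cite{huangyuan}. Its expectation is also used in \cite{bastide}.

\begin{definition}[\sc Crossing time and expected distance]
Node $u$ \emph{reaches} node $v$ during a range of rounds if there is a path from
$u$ to $v$ whose successive edges are present at strictly increasing rounds in
that range. Let $\tau(u,v)$ be the least $t\ge0$ such that $u$ reaches $v$ during
rounds $1,\dots,t$. For $\cI_1,\cI_2\subseteq V$, set
\[
\tau(\cI_1,\cI_2)=\min_{u\in\cI_1,\,v\in\cI_2}\tau(u,v),\qquad h(u,v)=\EE\,\tau(u,v).
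\]
\end{definition}

The hard networks are described as graphs whose \emph{vertices} have integer
masses and whose edges have conductances. A vertex of mass $m$ stands for a
clique of $m$ nodes, like the center set of a sun-shaped graph \cite{huangyuan}.

\begin{definition}[\sc Nested relay network]\label{def:net}
Fix integers $r\ge2$ and $l_1,\dots,l_k\ge1$. Put $l_0=b_0=1$, $D_0=r$, and
\[
D_j=l_jD_{j-1},\qquad K_j=8D_{j-1}/r,\qquad b_{j+1}=16D_jb_j .
\]
We define \emph{cables}, each with a left and a right end, by recursion.
\begin{itemize}
\item A level-$0$ cable is a path of $r$ permanent edges of conductance $1$. Its
inner vertices have mass $1$.
\item A level-$j$ \emph{link} from $u$ to $v$ has $K_j$ internally disjoint paths
from $u$ to $v$, called \emph{lanes}. Each lane has $r$ edges of conductance
$b_j$. Each inner vertex of a lane, called a \emph{relay}, has mass $b_j$ and is
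the right end of its own level-$(j-1)$ cable, whose left end is $u$.
\item A level-$j$ cable consists of $l_j$ level-$j$ links in series. The
junctions between them have mass $b_j$.
\end{itemize}
The network is one level-$k$ cable whose ends have mass $b_{k+1}$. In each round
and for each $j\in[k]$, an index is drawn uniformly from $[K_j]$. In every
level-$j$ link, the lane with that index is present and the edges of the other
lanes are absent.
\end{definition}

To cross a level-$j$ link, a message must cross a level-$(j-1)$ cable or wait
until one lane has been drawn $r$ times. Both take about $D_{j-1}$ rounds.
Putting $l_j$ links in series gives crossing time $l_jD_{j-1}$ and, up to
logarithms, condition number $l_j^2D_{j-1}$. This suggests
$D_j\approx\sqrt{\chi D_{j-1}}$, and the following theorem confirms it. The proof
is in Appendix~\ref{app:net}.

\begin{theorem}\label{thm:net}
There is an absolute constant $\chi_0$ such that, for all $\chi\ge\chi_0$ and all
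integers $1\le k\le\lceil\log_2\log_2\chi\rceil$, there are $n\le\chi^k$, a law
$P\in\cP_{n,\chi}$ and disjoint sets $\cI_1,\cI_2\subset V$ with
\begin{itemize}
\item[(1)] $|\cI_1|=|\cI_2|\ge n/3$;
\item[(2)] $\EE\,\tau(\cI_1,\cI_2)=\EE\,\tau(\cI_2,\cI_1)
=\Omega(\chi^{1-2^{-k}}/\log\chi)$, with an absolute implied constant.
\end{itemize}
\end{theorem}

\section{Lower Bound}

Theorem~\ref{thm:net} gives a lower bound for optimization through the usual
splitting of Nesterov's chain function \cite{nesterov,arjevani,scaman}. The
results of this section hold even if the nodes know all snapshots in advance.
They are proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\chi$ and $k$ be as in Theorem~\ref{thm:net}, and let $\kappa\ge2$. There are
$n\le\chi^k$, a law $P\in\cP_{n,\chi}$ and functions $\{f_i\}$ such that, for every
$\eps\le e^{-7}$, every algorithm has cost
\[
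\Omega\Big(\frac{\chi^{1-2^{-k}}}{\log\chi}\sqrt\kappa\log\frac1\eps\Big).
\]
For $k=\lceil\log_2\log_2\chi\rceil$, this is
$\Omega(\frac\chi{\log\chi}\sqrt\kappa\log\frac1\eps)$.
\end{theorem}

\begin{remark}
ADOM+ \cite{kovalev} has network factor $O(\chi)$ on every graph sequence. It is
therefore optimal up to $O(\log\chi)$ on i.i.d.\ networks of unrestricted size.
The lower bound also covers Markovian networks, already at mixing time one.
\end{remark}

For averaging, a larger network removes the logarithm.

\begin{theorem}\label{thm:avg}
For every $\chi\ge16$ and integer $T\ge1$, there are $n$ and $P\in\cP_{n,\chi}$
with the following property. For every $T$-round protocol with arbitrary messages,
there is an input $(x_v)\in\mathbb R^V$ with mean $\bar x$ and
$\frac1n\sum_v(x_v-\bar x)^2=1$ on which the outputs $\hat x_v$ satisfy
\[
\EE\Big[\frac1n\sum_v(\hat x_v-\bar x)^2\Big]\ge\frac14e^{-32T/\chi}.
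\]
\end{theorem}
Plain gossip has error at most $e^{-2T/\chi}$, so averaging over i.i.d.\ networks
takes $\Theta(\chi\log\frac1\eps)$ rounds in the worst case.

\section{Upper Bound}

Each level of nesting multiplies the network size by nearly $\chi$. We now show
that no construction avoids this growth. Algorithm~\ref{alg} floods the local
gradients, so that all nodes follow the same centralized trajectory. The method
is standard. The new part is the bound on its flooding time, proved in
Appendix~\ref{app:upper}.

\begin{algorithm}[t]
\caption{Accelerated gradient method with flooding, at node $i$}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $n$, $L$, $\mu$, $\eps$; initialize $y^{(0)}=0$
\FOR{$j=0,\dots,\lceil4\sqrt\kappa\rceil\lceil\log_2(1/\eps)\rceil-1$}
\STATE Compute $\nabla f_i(y^{(j)})$ and label it $(i,j)$
\STATE Forward all known gradients in each round, until all $n$ with index $j$ are known
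\STATE Use their average in one step of Nesterov's method, restarted every
$\lceil4\sqrt\kappa\rceil$ steps
\STATE Let $y^{(j+1)}$ be the next query point
\ENDFOR
\STATE Output the last iterate and keep forwarding
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $c\ge1$ be an integer and $\theta_c=2^{-c}/(64c)$. For all $\chi\ge2$,
$n\le\chi^c$ and $P\in\cP_{n,\chi}$,
\begin{equation}\label{eq:diam}
\max_{u,v}h(u,v)=O_c(\chi^{1-\theta_c}\log\chi).
\end{equation}
For $\eps\le1/2$, Algorithm~\ref{alg} uses $O(\sqrt\kappa\log\frac1\eps)$
gradients per node and has cost
\[
O_c\Big(\chi^{1-\theta_c}\log^2\chi\cdot\sqrt\kappa\log\frac1\eps\Big).
\]
\end{theorem}

The proof finds the nested structure inside any slow network. If there are $N$
groups of nodes at mutual distance about $\chi^{1-\gamma}$, the spectral gap
forces about $N\chi^{1-2\gamma}$ groups at mutual distance about
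$\chi^{1-2\gamma}$. The main point is that distant groups cannot share their
relays. After $c+1$ repetitions there would be more groups than nodes.

Let $a^\star(c)$ be the infimum of the exponents $a$ for which cost
$O(\chi^a\sqrt\kappa\log\frac1\eps)$ is achievable whenever $n\le\chi^c$.
Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\[
1-2^{-c}\le a^\star(c)\le1-\frac{2^{-c}}{64c}.
\]
The adversarial lower bound $\Omega(\chi)$ needs only $O(\chi)$ nodes
\cite{kovalev}. Random and adversarial changes are thus separated at every
polynomial size, within the same algorithm class.

\section{Conclusion}

Independent random changes do not restore square-root acceleration. They allow a
saving of $2^{-c+O(\log c)}$ in the exponent of $\chi$ on $\chi^c$ nodes, and at
most a logarithmic saving on quasi-polynomially many nodes. We have not
determined $a^\star(c)$ exactly, nor whether the factor $\log\chi$ in
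Theorem~\ref{thm:lower} can be removed. Our upper bound counts rounds and uses
long messages. We do not address bandwidth limits.

\appendix

\section{Nested Relay Network}\label{app:net}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
(Step 1: parameters.) In Definition~\ref{def:net}, take
\[
r=\lceil3\log_2\chi\rceil,\qquad Q=\frac{\chi}{1024r},\qquad Q_j=2^{j-k}Q,\qquad
l_j=\Big\lfloor\sqrt{Q_j/D_{j-1}}\Big\rfloor .
\]
Since $2^k\le2\log_2\chi$, we have $Q_0\ge r=D_0$ for large $\chi$. By induction,
$l_j\ge1$ and $D_j\le l_jD_j\le Q_j$ for all $0\le j\le k$. Moreover
$D_j\ge\frac12\sqrt{Q_jD_{j-1}}$, so the ratios $e_j=Q_j/(8D_j)$ satisfy
$e_j\le\sqrt{e_{j-1}}$. As $e_0\le\chi$, we obtain
\begin{equation}\label{eq:Dk}
D_k\ge\frac Q8\chi^{-2^{-k}}=\frac{\chi^{1-2^{-k}}}{8192r}.
\end{equation}

(Step 2: masses and degrees.) The inner vertices of a level-$j$ cable have total
mass at most $b_{j+1}$. This is clear for $j=0$. For $j\ge1$, induction bounds the
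mass by
\[
(l_j-1)b_j+l_jK_j(r-1)\cdot2b_j\le2l_jK_jrb_j=b_{j+1}.
\]
The total mass $n$ therefore satisfies $n\le3b_{k+1}\le48r(16Q)^k\le\chi^k$, and
each end of the network has at least a third of it.

In any round, the edges of a level-$j$ link or cable have total conductance $b_j$
at its right end and at most $2b_j$ at its left end. The latter follows by
induction from $b_j+K_jr\cdot2b_{j-1}=2b_j$. Hence the total conductance at any
vertex $u$ is at most three times its mass $m(u)$.

(Step 3: spectral gap.) Fix a round. The present lanes of a level-$j$ cable form a
path of $l_jr$ edges between its ends, which we call its \emph{spine}. A level-$0$
cable is its own spine. For each relay on a present lane, discard the last spine
edge of the cable that ends at that relay. By induction on the level, what remains
is a spanning tree. Root it at the left end $o$ of the network.

For a tree edge $e$, let $c_e$ be its conductance and $M_e$ the mass below it. If
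$e$ is on the spine of a level-$j$ cable, then only inner vertices of that cable
and possibly its right end lie below $e$. Thus $M_e/c_e\le2b_{j+1}/b_j=32D_j$. The
path $\pi_u$ from $o$ to a vertex $u$ uses edges from at most one spine of each
level, so
\[
\sum_{e\in\pi_u}\frac{M_e}{c_e}\le32r\sum_{j=0}^kl_jD_j\le64rQ=\frac\chi{16}.
\]
We now use the path method \cite{ds}. Write $\nabla_e\varphi$ for the increment of
a function $\varphi$ along $e$. Cauchy--Schwarz gives
\begin{equation}\label{eq:poincare}
\sum_um(u)(\varphi(u)-\varphi(o))^2
\le\frac\chi{16}\sum_um(u)\sum_{e\in\pi_u}\frac{c_e}{M_e}(\nabla_e\varphi)^2
=\frac\chi{16}\sum_ec_e(\nabla_e\varphi)^2 .
\end{equation}

Return to the full graph of the round. Replace each vertex $u$ by a clique of
$m(u)$ nodes with weights $1/m(u)$. Replace each present edge $e=\{u,v\}$ by a
complete bipartite graph with weights $c_e/(m(u)m(v))$. All weighted degrees are at
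most $4$, so all Laplacian eigenvalues are at most $8$. Functions that are constant
on each clique form an invariant subspace. By \eqref{eq:poincare}, the eigenvalues
on it are at least $16/\chi$, except for that of the constant function. On its
orthogonal complement, the cliques alone make the eigenvalues at least $1$.
Dividing all weights by $8$ gives a law in $\cP_{n,\chi}$. Let $\cI_1$ and $\cI_2$
be the two end cliques.

(Step 4: crossing time.) The probability that a given level-$j$ index is drawn at
least $r$ times in a given window of $D_{j-1}$ rounds is at most
\[
\binom{D_{j-1}}rK_j^{-r}\le(e/8)^r\le\chi^{-3}.
\]
There are at most $8kQ^2$ choices of a level, an index, and a window starting in
$[D_k]$. With probability at least $1/2$, none of these events occurs. Assume this
from now on.

Consider a path from $\cI_1$ to $\cI_2$ traversed during the first $D_k$ rounds.
Project it to the vertices and erase its loops. We claim that each level-$j$ cable
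that it crosses takes an interval of at least $D_j$ rounds. For $j=0$ this holds
because the cable has $r$ edges. For $j\ge1$, the path crosses the $l_j$ links in
turn. In each link it traverses either a whole lane or a whole level-$(j-1)$
cable. The first takes more than $D_{j-1}$ rounds by our assumption, and the second
takes at least $D_{j-1}$ by induction. This proves the claim.

Consequently $\EE\,\tau(\cI_1,\cI_2)\ge D_k/2$. Reversing the order of the rounds
shows that $\tau(\cI_2,\cI_1)$ has the same law. Now apply \eqref{eq:Dk}.
\end{proof}

\section{Lower Bound}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

(Step 1.) Take the network of Theorem~\ref{thm:net}. With the convention $x_0=1$,
define for $x=(x_1,x_2,\dots)$
\[
f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\cdot
\begin{cases}
\sum_{j\ge0\text{ even}}(x_j-x_{j+1})^2,&i\in\cI_1,\\
\sum_{j\ge1\text{ odd}}(x_j-x_{j+1})^2,&i\in\cI_2,\\
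0,&\text{otherwise.}
\end{cases}
\]
These functions are $L$-smooth and $\mu$-strongly convex. With
$\vartheta=|\cI_1|/n\ge1/3$, the optimality conditions are
$\mu x_j+\frac{\vartheta(L-\mu)}2(2x_j-x_{j-1}-x_{j+1})=0$. Their solution is
$x_j^\star=e^{-\zeta j}$, where $\zeta>0$ satisfies
\[
\zeta^2\le4\sinh^2(\zeta/2)=\frac2{\vartheta(\kappa-1)}\le\frac{12}\kappa .
\]
Let $E_p$ be the span of the first $p$ coordinate vectors. For $p\ge1$, every
$x\in E_p$ satisfies
\begin{equation}\label{eq:tail}
\|x-x^\star\|^2\ge e^{-2\zeta p}\|x^\star\|^2>e^{-7p/\sqrt\kappa}\|x^\star\|^2 .
\end{equation}

(Step 2.) By the block structure of the Hessians, $\nabla f_i$ and its inverse
$\nabla f_i^*$ preserve $E_p$ for odd $p$ if $i\in\cI_1$, for even $p$ if
$i\in\cI_2$, and for all $p$ otherwise. Set $\sigma_0=0$. For odd $p$, let
$\sigma_p$ be the first round by which some node of $\cI_1$ reaches some node of
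$\cI_2$ using only rounds after $\sigma_{p-1}$. For even $p$, exchange the two
sets.

We claim that all memories lie in $E_p$ up to and including the exchange in round
$\sigma_p$. Suppose this holds for $p-1$ and that $p$ is odd; the even case is
symmetric. A node that has not been reached from $\cI_1$ since round
$\sigma_{p-1}$ stays in $E_{p-1}$. Before round $\sigma_p$, all reached nodes lie
outside $\cI_2$, so they stay in $E_p$. An exchange cannot leave $E_p$, and the
claim follows.

(Step 3.) Take $p=\lfloor\frac17\sqrt\kappa\log\frac1\eps\rfloor\ge1$. By
\eqref{eq:tail}, $E_p$ contains no $\eps$-solution. The $\sigma_j$ are stopping
times of an i.i.d.\ sequence, so the cost is at least
$\EE\sigma_p=p\,\EE\,\tau(\cI_1,\cI_2)$. Theorem~\ref{thm:net} gives the bound.
For the last assertion, note that $\chi^{2^{-k}}\le2$ when
$k=\lceil\log_2\log_2\chi\rceil$.\qed

\subsection{Proof of Theorem~\ref{thm:avg}}

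(Step 1.) Let $q=\lfloor\chi/8\rfloor$ and $V=\{+,-\}\times[q]^{T^2}$. Each round
draws a coordinate $j\in[T^2]$ uniformly. The hub $H=\{v:v_j=1\}$ is a clique with
weights $1/|H|$. Let $\pi(v)$ be $v$ with coordinate $j$ reset to $1$. Each
$v\notin H$ has a single edge, of weight $1/q$, to $\pi(v)$. If $a$ is the mean of
$\varphi$ on $H$, then
\[
\sum_v(\varphi(v)-a)^2\le2\sum_v(\varphi(v)-\varphi(\pi(v)))^2
+2q\sum_{z\in H}(\varphi(z)-a)^2=2q\,\cE_G(\varphi).
\]
Weighted degrees are at most $2$, so the nonzero eigenvalues lie in
$[1/(2q),4]$. Dividing the weights by $4$ gives a law in $\cP_{n,\chi}$.

(Step 2.) With probability at least $1/2$, the coordinates $j_1,\dots,j_T$ drawn
in the first $T$ rounds are distinct. In that case, consider a node $v$ of sign $+$
with $v_{j_t}\ne1$ for all $t\le T$. Such nodes form a fraction
$\frac12(1-1/q)^T\ge\frac12e^{-32T/\chi}$ of $V$. A node that reaches $v$ during
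rounds $t,\dots,T$ differs from $v$ only in coordinates $j_t,\dots,j_T$. This
follows by backward induction on $t$, because such a node is outside the hub in
round $t-1$. In particular, $v$ hears only from nodes of sign $+$.

(Step 3.) Consider two inputs that equal $1$ on the nodes of sign $+$. On the other
nodes, the first equals $-1$ and the second equals $3$. Both have variance $1$, and
their means are $0$ and $2$. For fixed snapshots and random bits, $v$ gives the same
output $y$ on both, and $\frac12(y^2+(y-2)^2)\ge1$. Averaging over the two inputs
proves the theorem.\qed

\section{Upper Bound}\label{app:upper}

\subsection{Preliminary}

\noindent\textbf{Notation.} Fix $c$. Throughout, we consider a sequence of networks
with $\chi\to\infty$ and $n\le\chi^c$, and all claims are for large enough $\chi$.
Constants may depend on $c$. We write $A\lesssim B$ for $A\le\chi^{o(1)}B$, and set
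\[
\Lambda=\log\chi,\qquad\delta=\frac1{16c},\qquad B(u,s)=\{v:h(u,v)\le s\}.
\]
A function on nodes is extended to sets by summation.

\vspace{1mm}\noindent\textbf{Snapshots.} The eigenvalue bounds imply
$\sum_vw_G(u,v)\le1$ for every $u$. Together with Cauchy--Schwarz, they also give
\begin{equation}\label{eq:gap}
\cE_G(\varphi)\ge\frac{\|\varphi\|^2}{2\chi}
\qquad\text{if $\varphi$ is supported on at most $n/2$ nodes.}
\end{equation}

\noindent\textbf{Expected distance.} The function $h$ is a metric. Symmetry follows
by reversing the rounds, and the triangle inequality by restarting at a stopping
time. Connectivity gives $h\le n-1$. We use two further facts.
\begin{itemize}
\item[(F1)] If $\PP(\tau(u,v)\le t)\ge p$ for an integer $t$, then
$h(u,v)\le t/p$.
\item[(F2)] The expected time until every node $u$ has reached all of $B(u,s)$ is
$O(s\Lambda)$.
\end{itemize}
Both follow by trying again in disjoint windows. For (F2), Markov's inequality gives
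$\PP(\tau(u,v)>j\lceil2s\rceil)\le2^{-j}$ for $v\in B(u,s)$, and we take a union
bound over pairs. If $s<1$, the balls are singletons.

\subsection{Frequent contacts are short}

The first lemma uses the recursive cutting argument of \cite{kvv}, which was
applied to rumor spreading in \cite{chkm}.

\begin{lemma}[\sc Frequent contacts]\label{lem:contact}
Let $m:V\to[0,\infty)$ and $s\ge0$. Let $a(u,v)\ge0$ be a random array determined
by a block of $t$ consecutive snapshots. Suppose that
\begin{enumerate}
\item row $u$ and column $u$ of $a$ each sum to at most $m(u)$;
\item $\bar a=\EE a$ is symmetric, and its entries sum to $d\,m(V)>0$;
\item $a(u,v)>0$ only if a node of $B(u,s)$ reaches a node of $B(v,s)$ during the
block.
\end{enumerate}
Then some pair with $\bar a(u,v)>0$ satisfies $h(u,v)\le\Lambda^4(s+t/d)$.
\end{lemma}

\begin{proof}
(Step 1: an expanding set.) Put $\tilde m(u)=m(u)+\bar a(u,V)/d+m(V)/n$. Then
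$\tilde m(V)=3m(V)\le3n\min_u\tilde m(u)$. Let $\phi=d/(12\log_2(3n))$. Starting
from the partition $\{V\}$, split a part $Q$ into $S$ and $Q\setminus S$ whenever
$\tilde m(S)\le\tilde m(Q)/2$ and $\bar a(S,Q\setminus S)<\phi\tilde m(S)$. A node
is on the lighter side at most $\log_2(3n)$ times. The entries between different
final parts therefore sum to at most $2\phi\tilde m(V)\log_2(3n)=d\,m(V)/2$. So some
final part $Q$ contains a pair with $\bar a>0$. It remains to bound the diameter of
$Q$.

(Step 2: growth.) Suppose that all nodes of a nonempty $S\subset Q$ hold a message
and $\tilde m(S)\le\tilde m(Q)/2$. First wait until the message fills $B(u,s)$ for
all $u\in S$. Then run fresh blocks. Let $R$ be the set of $v\in Q\setminus S$ for
which $a(S,v)>0$ in some block so far, and stop once
$\tilde m(R)\ge\frac\phi{2d}\tilde m(S)$.

For each block, let $\xi=a(S,Q\setminus(S\cup R))$, with $R$ taken before the block.
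Then $\xi\le\tilde m(S)$, and $\xi$ is at most the increase of $\tilde m(R)$. The
sum of the $\xi$ up to the stopping time is thus at most $2\tilde m(S)$. Before
stopping, each $\xi$ has conditional mean at least
$\phi\tilde m(S)-d\,\tilde m(R)\ge\phi\tilde m(S)/2$. Hence the expected number of
blocks is at most $4/\phi$.

By condition 3, each ball $B(v,s)$ with $v\in R$ now contains a node with the
message. After one more wait as in (F2), all of $R$ holds it. In expected time
$O(\Lambda(s+t/d))$, we have multiplied $\tilde m(S)$ by $1+\Omega(1/\Lambda)$.

(Step 3: meeting.) Starting from one node of $Q$, $O(\Lambda^2)$ such phases cover
more than half of the mass of $Q$. With probability at least $1/2$, this happens
within $t^*=O(\Lambda^3(s+t/d))$ rounds. Let $u,v\in Q$. Apply this to $u$ in rounds
$1,\dots,t^*$, and to $v$ in rounds $2t^*,\dots,t^*+1$ taken in reverse order. The
two sets intersect with probability at least $1/4$, and then $u$ reaches $v$. By
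(F1), $h(u,v)\le8t^*$.
\end{proof}

\subsection{Distant groups cannot share relays}

Set $T=\lceil\chi^{1-\delta}\rceil$ and $\beta=\chi^{1+\delta}$, and let
$1\le\alpha\lesssim1$. Let $X\subseteq V$, and let $a_G(x,z)\ge0$, for $x\in X$ and
$z\in V$, be a function of one snapshot with $\EE\sum_{x,z}a_G(x,z)=1$. Then
$P(dG)\,a_G(x,z)$ is a probability law for a triple $(G,x,z)$. Write $\nu_X$ and
$\nu_Z$ for the marginals of $x$ and $z$. On their supports, define
\[
p_G(x)=\frac{a_G(x,V)}{\nu_X(x)},\qquad q_G(z)=\frac{a_G(X,z)}{\nu_Z(z)}.
\]
The triple is \emph{regular} if $p_G(x)\le\alpha$ and $q_G(z)\le\beta$. By
\emph{samples} we mean pairs $(G^i,x_i)$ drawn independently from the conditional
law given one common $z\sim\nu_Z$. Given $z$, each $G^i$ has density
$G\mapsto q_G(z)$ with respect to $P$.

\begin{lemma}[\sc No sharing]\label{lem:share}
Let $s\ge T$, and let the nodes of $X$ have pairwise distances greater than
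$\Lambda^6s$. Suppose that $a_G(x,z)>0$ only if $G$ has an edge between $B(x,s)$
and $B(z,s)$, and that the triple is regular with probability $1-o(1)$. Then
$\PP(x_1=x_2)$ does not tend to zero.
\end{lemma}

\begin{proof}
Suppose that it does. We will construct frequent contacts between distinct nodes of
$X$, each passing through some $z$ in two different rounds. To control their
variance, we must exclude snapshots that use too many relays of one $x$ at once.
Define
\[
J(x,G)=\sum_z\frac{\EE_{G'\sim P}\,a_{G'}(x,z)}{\nu_X(x)}\,q_G(z),\qquad
F(x)=\{G:J(x,G)>T\}.
\]
Since $J(x,\cdot)$ has mean $1$ under $P$, we have $P(F(x))\le1/T$.

(Step 1: an unlikely pattern.) Let $k=4c$ and draw $k+1$ samples. Let $\mathcal A$
be the event that all are regular and $G^i\in F(x_j)$ for all $i<j$. We show that
$\PP(\mathcal A)\le(2k+1)/\Lambda$. Put
\[
W_j=\sum_{z'}\nu_Z(z')\prod_{i\le j}q_{G^i}(z'),\qquad W_0=1,\qquad
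R=\Lambda\alpha(\beta/T)^k .
\]
Each of the following $2k+1$ events has probability at most $1/\Lambda$.
\begin{itemize}
\item The event $\nu_Z(z)<1/(\Lambda n)$. This is immediate.
\item For $i\in[k]$, the event $\mathcal A\cap\{q_{G^i}(z)<T/\Lambda\}$. Given $z$
and $x_{k+1}$, it requires $G^i$ to fall in a set of $P$-measure at most $1/T$ on
which its density is below $T/\Lambda$.
\item For $0\le j<k$, the event $\mathcal A\cap\{W_{j+1}>RW_j\}$. Bounding the
densities by regularity, its probability is at most
\[
\alpha\beta^j\sum_x\nu_X(x)\,
P^{\otimes(j+1)}\big(G^1,\dots,G^j\in F(x),\ W_{j+1}>RW_j\big).
\]
Under the product law, $W_{j+1}$ has mean $W_j$ given $G^1,\dots,G^j$. By Markov's
inequality, the display is at most $\alpha(\beta/T)^j/R\le1/\Lambda$.
\end{itemize}
If $\mathcal A$ held outside all these events, we would have
$R^k\ge W_k\ge(\Lambda n)^{-1}(T/\Lambda)^k$, and so $R\gtrsim\chi^{3/4-\delta}$.
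This is impossible, because $R\lesssim\chi^{2k\delta}=\chi^{1/2}$.

(Step 2: good pairs.) Call two samples $(G,x)$ and $(G',y)$ \emph{good} if both are
regular, $x\ne y$, $G\notin F(y)$ and $G'\notin F(x)$. Draw $2^k$ samples. With
probability $1-o(1)$, all are regular, the $x_i$ are distinct, and no ordered
$(k+1)$-tuple satisfies $\mathcal A$.

On this event some pair is good. Otherwise, we could orient every pair as $i\to j$
with $G^i\in F(x_j)$. Every tournament on $2^k$ vertices contains a transitive
subtournament on $k+1$ vertices \cite{em}, and this would satisfy $\mathcal A$. As
there are fewer than $4^k/2$ pairs, two samples are good with probability
$\pi\ge4^{-k}$.

(Step 3: a contact array.) For two snapshots, define
\[
b_{G,G'}(x,y)=\sum_z\frac{a_G(x,z)\,a_{G'}(y,z)}{\nu_Z(z)}\,
\mathbf 1\{(G,x),(G',y)\text{ are good at }z\}.
\]
We have $b_{G,G'}(x,y)=b_{G',G}(y,x)$. For independent $G,G'\sim P$, the expected
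sum of all entries is $\pi$. Consider a block with $T$ early rounds, $t_0$ middle
rounds and $T$ late rounds. By (F2), we can choose $t_0=O(s\Lambda)$ so that, with
probability at least $1/2$, every $u$ reaches all of $B(u,2s)$ during the middle
rounds. Call this event $\mathcal M$. Let $b$ be the average of $b_{G_i,G_j}$ over
all early rounds $i$ and late rounds $j$.

Fix $x$, and write $\nu=\nu_X(x)$ and $S_{ij}=b_{G_i,G_j}(x,X)$. The definition of
a good pair gives
\[
S_{ij}\le\alpha\beta\nu,\qquad\EE[S_{ij}\mid G_i]\le\alpha\nu,\qquad
\EE[S_{ij}\mid G_j]\le T\nu,\qquad\EE S_{ij}\le\nu .
\]
The third bound uses $G_j\notin F(x)$. Expand $b(x,X)^2$ and group the terms
according to whether they share no round, only the early round, only the late round,
or both. This yields
\[
\EE\,b(x,X)^2\le\nu^2\Big(1+\frac\alpha T+1+\frac{\alpha\beta}{T^2}\Big)\le3\nu^2 .
\]
The same holds for column sums.

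Set $m(x)=12\nu_X(x)/\pi$ on $X$ and $m=0$ elsewhere. Simultaneously erase every row
and column of $b$ whose sum exceeds the corresponding $m(x)$. The expected loss is
at most $2\sum_x3\nu_X(x)^2/m(x)=\pi/2$. Then multiply the array by the indicator of
$\mathcal M$, which is independent of $b$.

The resulting array satisfies condition 1 of Lemma~\ref{lem:contact}. Exchanging the
early and late rounds transposes it, so condition 2 holds with $d\ge\pi^2/48$. If its
entry $(x,y)$ is positive, a message can pass from $B(x,s)$ to some $B(z,s)$ in an
early round, fill $B(z,s)$ in the middle rounds, and pass to $B(y,s)$ in a late
round. This is condition 3. The lemma gives distinct $x,y\in X$ with
$h(x,y)=O(\Lambda^5s)$, a contradiction.
\end{proof}

\subsection{From one scale to the next}

Call a nonempty set $Y$ \emph{$(N,r)$-spread} if every ball of radius $r$ contains
at most $|Y|/N$ of its nodes. This implies $N\le|Y|\le n$. Fix a node $v_0$ and
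write $g(u)=h(u,v_0)$.

\begin{lemma}[\sc Recursion of scales]\label{lem:step}
Fix $0<\gamma\le\delta/4$, and let $r=\chi^{1-\gamma+o(1)}$ and $\rho\ge0$. Let
$U\supseteq\{g>\rho\}$ be a set with $|B(u,r)|\le n/2$ for all $u\in U$. Suppose that
$Y\subseteq\{g>\rho+r\}$ is $(N,r)$-spread and $|Y|\gtrsim\chi^{-2\gamma}|U|$. Then
there is an $(N',r')$-spread set $Y'\subseteq\{g>\rho\}$ with
\[
r'=\chi^{1-2\gamma+o(1)},\qquad N'\gtrsim\chi^{1-2\gamma}N,\qquad
|Y'|\gtrsim\chi^{-2\gamma}|Y|.
\]
\end{lemma}

\begin{proof}
(Step 1: separated balls.) Let $\lambda=\Lambda^7$, $I=\lceil\sqrt\Lambda\rceil$ and
$\Gamma=n^{1/I}$. Both $\lambda^I$ and $\Gamma$ are $\chi^{o(1)}$. Each $y\in Y$ has
a radius $s\in\{r\lambda^{-i}:i\in[I]\}$ with
$|B(y,\lambda s)|\le\Gamma|B(y,s)|$. By pigeonholing, there are one such radius $s$,
a number $M$ and a set $Y_*\subseteq Y$ with $|Y_*|\gtrsim|Y|$ such that
\[
|B(y,s)|\ge M,\qquad|B(y,\lambda s)|\le2\Gamma M\qquad(y\in Y_*).
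\]
Let $X\subseteq Y_*$ be maximal with pairwise distances greater than $\lambda s$. The
balls $B(x,\lambda s)$, $x\in X$, cover $Y_*$, and $\lambda s\le r$. Hence
\begin{equation}\label{eq:X}
|X|\gtrsim N,\qquad|X|M\gtrsim|Y|.
\end{equation}

(Step 2: long edges.) Put $\ell=s^2/(\chi\Gamma\Lambda^5)=\chi^{1-2\gamma+o(1)}$,
which is at most $s$. Call an edge $\{u,v\}$ \emph{long} if $h(u,v)>\ell$, and
\emph{short} otherwise. Fix $x\in X$ and let
\[
\varphi(u)=\min\{1,\max\{0,2-h(x,u)/s\}\}.
\]
By \eqref{eq:gap}, $\cE_G(\varphi)\ge M/(2\chi)$ almost surely.

A short edge that contributes to $\cE_G(\varphi)$ lies inside $B(x,3s)$. For $y>0$,
apply Lemma~\ref{lem:contact} to the weights $w_G(u,v)$ of the edges inside this ball
with $h(u,v)\ge y$. Use one round, radius zero, and the indicator of the ball as $m$.
It follows that the expected total weight of these edges is at most
$2\Gamma M\Lambda^4/y$. Since $\varphi$ is $(1/s)$-Lipschitz, the expected
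contribution of the short edges is at most
\[
\frac1{s^2}\int_0^\ell2y\cdot\frac{2\Gamma M\Lambda^4}y\,dy=\frac{4M}{\chi\Lambda}.
\]
So with probability $1-O(1/\Lambda)$, the long edges touching $B(x,2s)$ have total
weight at least $M/(4\chi)$.

Let $p$ be the probability that some edge joins $B(x,2s)$ to $\{g\le\rho\}$. If
$p>0$, a message from $x$ can fill $B(x,2s)$, wait for such an edge, and continue to
$v_0$. Thus $\rho+r<g(x)\le O(s\Lambda)+1/p+\rho$. As $s\Lambda=o(r)$, we get
$p=O(1/r)$.

With probability at least $1/2$, therefore, the long edges touching $B(x,2s)$ have
weight at least $M/(4\chi)$ and all lie inside $\{g>\rho\}$. In that case, orient each
away from an endpoint in $B(x,2s)$ and rescale their weights to sum to $1$. Call the
result the \emph{flow of $x$}. In all other cases, let this flow be zero.

The expected total flow of all $x\in X$ is at least $|X|/2$. The balls $B(x,2s)$ are
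disjoint, and the rescaling factor is at most $4\chi/M$. So in any snapshot, each node
sends at most $4\chi/M$ units of flow and receives at most $4\chi/M$.

(Step 3: cells.) Let $r'=\ell/\lambda$. Partition $\{g>\rho\}$ greedily into
\emph{cells}: choose a ball of radius $r'$ containing the most unassigned nodes, make
these nodes a cell, and repeat. For a power of two $e$, let \emph{class $e$} consist
of the $N_e$ cells with size in $[e,2e)$, and let $Y_e$ be their union. When the first
cell of class $e$ is formed, all of $Y_e$ is unassigned. Hence every ball of radius
$r'$ contains fewer than $2e$ nodes of $Y_e$. For a nonempty class, this gives
\begin{equation}\label{eq:cells}
eN_e\le|Y_e|\le|U|,\qquad Y_e\text{ is }(N_e/2,r')\text{-spread}.
\end{equation}
There are $O(\Lambda)$ classes. So for some classes $e_1$ and $e_2$, the expected flow
from class $e_1$ to class $e_2$ is $\gtrsim|X|$. Keep only this flow. Call a cell
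\emph{crowded} in a snapshot if it receives more than $\Lambda$ units.

(Step 4: crowded cells receive less than half of the expected flow.) Suppose not. Let
$A\gtrsim|X|$ be the expected flow into crowded cells. Define $a_G(x,z)$ as $1/A$
times the flow of $x$ into the cell with center $z$ if that cell is crowded, and as
zero otherwise. Except with probability $2/\Lambda$, the associated triple satisfies
$\nu_X(x)\ge1/(\Lambda|X|)$ and $\nu_Z(z)\ge1/(\Lambda N_{e_2})$. Then, by
\eqref{eq:X} and \eqref{eq:cells},
\[
p_G(x)\le\frac{\Lambda|X|}A=:\alpha\lesssim1,\qquad
q_G(z)\le\frac{8e_2\chi}{MA}\,\Lambda N_{e_2}
\lesssim\frac{\chi|U|}{|Y|}\lesssim\chi^{1+2\gamma}.
\]
Since $2\gamma<\delta$, the triple is regular with probability $1-o(1)$. We also have
$2s\ge\max\{T,r'\}$ and $\lambda s\ge\Lambda^6\cdot2s$, so Lemma~\ref{lem:share}
applies with radius $2s$. On the other hand, each $x$ supplies at most one unit to a
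crowded cell. Conditioning on $z$, $x_1$ and $G^2$ gives $\PP(x_1=x_2)\le1/\Lambda$,
which contradicts that lemma.

(Step 5: counting cells.) Discard the flow into crowded cells. The remaining expected
flow is still $\gtrsim|X|$. A cell meets at most one of the balls $B(x,2s)$, so a cell
of class $e_1$ sends at most $\min\{1,8e_1\chi/M\}$ units. A cell of class $e_2$
receives at most $\min\{\Lambda,8e_2\chi/M\}$.

Record the flow between cells as an array indexed by their centers, and add its
transpose. At each center, let $m$ be the sum of those of the two bounds that apply to
its cell, and let $m=0$ at other nodes. Centers joined by flow are at distance at least
$\ell-2r'\ge\ell/2$. Lemma~\ref{lem:contact}, with one round and radius $r'$, gives
$\ell/2\le\Lambda^4(r'+1/d)$. Thus $1/d\gtrsim\ell$, and so $m(V)\gtrsim\ell|X|$. For
some $e\in\{e_1,e_2\}$, it follows that
\[
N_e\min\{1,e\chi/M\}\gtrsim\ell|X|.
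\]
By \eqref{eq:X}, $N_e\gtrsim\ell N$ and $eN_e\gtrsim(\ell/\chi)|Y|$. In view of
\eqref{eq:cells}, we may take $Y'=Y_e$ and $N'=N_e/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

(Step 1.) Let $r_0=\chi^{1-\theta_c}$, and choose $v_0$ to maximize $|B(v_0,r_0)|$. We
claim that
\begin{equation}\label{eq:claim}
\max_ug(u)\le2r_0(\log_2n+2)
\end{equation}
once $\chi$ exceeds a constant depending on $c$. Since $h\le n\le\chi^c$ handles
smaller $\chi$, this implies \eqref{eq:diam}.

If the claim is false, there is a sequence of networks with $\chi\to\infty$ that
violate \eqref{eq:claim}. In each, the sets $U_i=\{g>2r_0i\}$ are nonempty for
$1\le i\le\lfloor\log_2n\rfloor+2$. So $|U_{i+1}|\ge|U_i|/2>0$ for some $i\ge1$. Put
$U=U_i$ and $Y^{(0)}=U_{i+1}$. For $u\in U$, the ball $B(u,r_0)$ is disjoint from
$B(v_0,r_0)$ and no larger than it, so it has at most $n/2$ nodes. The set $Y^{(0)}$
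is trivially $(1,r_0)$-spread.

(Step 2.) For $j=0,\dots,c$, apply Lemma~\ref{lem:step} to $Y^{(j)}$ with
\[
\gamma=2^j\theta_c\le\delta/4,\qquad r=r_j,\qquad\rho=2r_0(i+1)-(r_0+\dots+r_j).
\]
Call the resulting set $Y^{(j+1)}$ and the resulting radius $r_{j+1}$. The hypotheses
persist. Indeed, $r_0+\dots+r_j\le2r_0$ keeps $\{g>\rho\}$ inside $U$, and the bound
$|Y^{(j+1)}|\gtrsim\chi^{-4\gamma}|U|$ is the one required when $\gamma$ doubles. The
last set is $(N,r_{c+1})$-spread with
\[
N\gtrsim\prod_{j=0}^c\chi^{1-2^{j+1}\theta_c}\ge\chi^{c+1-\delta}.
\]
This contradicts $N\le n\le\chi^c$ and proves \eqref{eq:claim}.

(Step 3.) After $j$ steps from a point $x$, Nesterov's method has objective error at
most $4L\|x-x^\star\|^2/(j+2)^2$ \cite[Theorem~2.2.2]{nesterov}. By strong convexity,
each run of $\lceil4\sqrt\kappa\rceil$ steps halves the squared distance to $x^\star$.
Algorithm~\ref{alg} reproduces these iterates exactly, so its output is an
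$\eps$-solution. Once all nodes know $y^{(j)}$, they all know $y^{(j+1)}$ as soon as
every node has reached every other. By (F2) and \eqref{eq:diam}, this takes
$O_c(\chi^{1-\theta_c}\log^2\chi)$ rounds in expectation. Summing over the
$O(\sqrt\kappa\log\frac1\eps)$ steps completes the proof.\qed

\end{document}
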